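# On False Edges and Exact Rates of Monte Carlo Proximal Gradient Algorithms in Finite Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Monte Carlo proximal gradient algorithm of Atchadé, Fort and Moulines for an $\ell^1$-penalized exponential family on a finite set. The sampler is warm-started and has positive transition probabilities, as a full Gibbs sweep does. The step sizes $\gamma_n$ and batch sizes $m_n$ are monotone and regular, and $n\gamma_n$ and $m_n/\gamma_n$ grow at least like a power of $n$. Let $q_n=(1+Im_n)^{-1/2}e^{-Im_n}$, where $I$ is an explicit large deviation rate of the sampler. We prove that the iterates eventually have the support of the solution if and only if $\sum_n q_n<\infty$, which answers a question of those authors. For growing batches, under an asymmetry condition and a bound on the cumulated steps, the averaged iterate has expected excess objective $O(1/N)$ after $N$ simulations if and only if $\sum_n\gamma_nq_n<\infty$. For nondegenerate Potts problems in which the endpoints of some absent edge rarely agree in the data, the known $N^{-1/2}$ bound is attained with a fixed batch, despite strong convexity, and improves to $1/N$ with linearly growing batches. Finally, we give an example in which a fixed batch incurs a cost proportional to the number of zero coordinates, for all nonincreasing step sizes and all averaging weights.

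**Keywords:** proximal gradient methods; Markov chain Monte Carlo; support identification; averaging; lower bounds.

## 1. Introduction

We are interested in the problem
$$
\textbf{(P)}\qquad \min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=f(\theta)+\lambda\|\theta\|_1,\qquad f(\theta)=\log Z_\theta-\langle\theta,s\rangle ,
$$
where $\Theta=[-R,R]^d$, $\lambda>0$ and $s\in\mathbb R^d$. Here $Z_\theta$ normalizes the law $\pi_\theta(x)=Z_\theta^{-1}\nu(x)e^{\langle\theta,\phi(x)\rangle}$ on a finite set $\mathsf X$, with $\nu>0$ and $\phi:\mathsf X\to\mathbb R^d$. When the coordinates of $\theta$ are indexed by pairs of nodes, (P) is penalized likelihood estimation of a discrete network.

**H1.** *The set $\phi(\mathsf X)$ is not contained in an affine hyperplane, and the minimizer $\theta_\star$ of (P) is interior to $\Theta$.*

Under H1, we fix $0<\mu\le L$ such that $\mu\,\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}$ on $\Theta$. We denote by $S$ the support of $\theta_\star$. The gradient $\nabla f(\theta)=\pi_\theta(\phi)-s$ is estimated with a Markov kernel $P_\theta$.

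**H2.** *For each $\theta\in\Theta$, $\pi_\theta$ is invariant for $P_\theta$. For all $x,y$, the map $\theta\mapsto P_\theta(x,y)$ is positive and Lipschitz on $\Theta$.*

**Algorithm 1** (Atchadé et al., 2017). *Fix $\theta_0\in\Theta$ and $X_0\in\mathsf X$. At iteration $n\ge1$, run $m_n$ steps $X_n^{(1)},\dots,X_n^{(m_n)}$ of $P_{\theta_{n-1}}$ from $X_{n-1}$, and set $X_n=X_n^{(m_n)}$. Compute*
$$
H_n=\frac1{m_n}\sum_{t=1}^{m_n}\phi(X_n^{(t)})-s,\qquad \theta_n=\operatorname{Prox}_{\gamma_n}(\theta_{n-1}-\gamma_nH_n),
$$
*where $\operatorname{Prox}_\gamma$ soft-thresholds each coordinate at level $\gamma\lambda$ and clips it to $[-R,R]$.*

Write $N_n=\sum_{k\le n}m_k$ and $\Gamma_n=\sum_{k\le n}\gamma_k$. Atchadé et al. (2017, Theorems 4 and 6) analyze two strategies: a fixed batch with decreasing steps, and a fixed step with increasing batches. For both they bound the excess objective of an averaged iterate by $O(N_n^{-1/2})$. In their network experiment, the second strategy seems to give steadier sparsity patterns. They ask whether this difference is real.

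We show that it is real, and that it also limits how far their rates can be improved. A *false edge* is a coordinate $j\notin S$ with $\theta_{n,j}\ne0$. False edges are small, but $F$ typically grows linearly in these directions, so they can dominate the error. Most of our results use the following assumption.

**H3.** *The sequence $\gamma_n\in(0,1/L]$ is nonincreasing and the sequence $m_n$ is nondecreasing. There is $A$ such that $\gamma_n\le A\gamma_{2n}$ and $m_{2n}\le Am_n$ for all $n$. There is $\alpha>0$ such that $n\gamma_n\ge n^\alpha$ and $\gamma_n/m_n\le n^{-\alpha}$ for large $n$.*

Under H1–H3, Theorem 1 gives a necessary and sufficient condition for the iterates to identify $S$. The condition involves the batch sizes and not the step sizes.

Theorem 2 treats the averaged iterate under strict complementarity, when $\Gamma_n^2=O(N_n)$. It bounds the contribution of false edges from above and, under an asymmetry condition, from below. In that case, steps of order $n^{-a}$, $1/2\le a<1$, and batches $\kappa\log n$ give the rate $N_n^{-a-\kappa I}$ up to logarithms, as long as $a+\kappa I<1$. A large deviation rate $I$ of the sampler thus enters the exponent of convergence. Theorem 4 covers the failure of strict complementarity. Proposition 5 and Theorem 6 are lower bounds for fixed batches that do not need H3.

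It is known that proximal stochastic gradient methods may fail to identify a support, while dual averaging and variance-reduced methods succeed on nondegenerate problems (Lee and Wright, 2012; Poon et al., 2018; Duchi and Ruan, 2021; Dai et al., 2023). Flammarion and Bach (2017) obtain the rate $1/N$ for composite least squares by using dual averaging. The work closest to Theorem 2 is Davis et al. (2024), which extends the central limit theorem of Polyak and Juditsky (1992) to nonsmooth problems with martingale noise. At the scale of that theorem, the false edges are invisible.

Recent general bounds include Condat and Richtárik (2026) for the last proximal iterate and Fort et al. (2026) for dependent observations. Miasojedow and Rejchel (2018) prove model selection results for the thresholded minimizer of a Monte Carlo likelihood. We know of no earlier necessary and sufficient batch condition for Algorithm 1, either for identification or for the rate $1/N$. Our lower bounds hold for a fixed problem, which does not change with the number of iterations.

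Section 2 deals with the support and Section 3 with the rates. Section 4 applies the results to the Potts model. The proofs are collected in Section 5.

## 2. Identification of the support

For $j\notin S$ and $\sigma\in\{-1,1\}$, define
$$
h_{j,\sigma}(x)=\sigma\,(s_j-\phi_j(x))-\lambda,\qquad \delta_{j,\sigma}=-\pi_{\theta_\star}(h_{j,\sigma})=\lambda+\sigma\nabla_jf(\theta_\star).
$$
Optimality of $\theta_\star$ gives $\delta_{j,\sigma}\ge0$. A zero coordinate $j$ acquires the sign $\sigma$ exactly when the sum of $h_{j,\sigma}$ over the batch is positive.

Let $\Lambda_{j,\sigma}(t)$ be the logarithm of the Perron eigenvalue of the matrix $P_{\theta_\star}(x,y)e^{th_{j,\sigma}(y)}$. Set
$$
I_{j,\sigma}=\begin{cases}-\min_{t\ge0}\Lambda_{j,\sigma}(t)&\text{if }\max h_{j,\sigma}>0,\\ +\infty&\text{otherwise,}\end{cases}
\qquad\qquad I=\min_{j\notin S,\ \sigma}I_{j,\sigma},
$$
with $I=\infty$ if $\theta_\star$ has no zero coordinate.

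The function $\Lambda_{j,\sigma}$ is smooth and convex, with $\Lambda_{j,\sigma}(0)=0$ and $\Lambda_{j,\sigma}'(0)=-\delta_{j,\sigma}$ (Miller, 1961). The minimum is attained because $\Lambda_{j,\sigma}(t)\ge\log P_{\theta_\star}(x,x)+th_{j,\sigma}(x)$ for all $x$. Since $h_{j,\sigma}$ is not constant, $I_{j,\sigma}>0$ if and only if $\delta_{j,\sigma}>0$. Thus $I>0$ is the usual strict complementarity condition.

Define
$$
q(m,J)=(1+Jm)^{-1/2}e^{-Jm},\qquad q(m,\infty)=0,\qquad q_n=q(m_n,I),\qquad Q_n=\sum_{k=1}^nq_k .
$$
Let $D_n$ be the number of $k\in\{1,\dots,n\}$ for which the support of $\theta_k$ differs from $S$. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the problem, the sampler and the schedule, but not on $n$.

**Theorem 1.** *Assume H1–H3. Then*
$$
cQ_n-C\le\mathbb E[D_n]\le C(1+Q_n).
$$

*(i) If $\sum_nq_n<\infty$, then almost surely $\theta_n$ has support $S$ for all large $n$.*

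*(ii) If $\sum_nq_n=\infty$, then almost surely $\theta_n$ has a false edge for infinitely many $n$. If in addition $I>0$, then $\liminf_nD_n/Q_n\ge c$ almost surely.*

*Proof.* See Section 5.2. ∎

Suppose that $0<I<\infty$. A fixed batch, however large, then gives a wrong support at a positive fraction of the iterations. The batch size
$$
m_n=\big\lceil I^{-1}(\log n+\beta\log\log n)\big\rceil\qquad(n\text{ large})
$$
identifies $S$ if and only if $\beta>1/2$. When $I=0$, we have $q_n=1$, and no schedule satisfying H3 identifies $S$.

The required batch is large for a metastable sampler. Suppose that $h_{j,\sigma}>0$ on a nonempty set $B$, and that $P_{\theta_\star}(x,B)\ge1-\tau^{-1}$ for all $x\in B$, where $\tau>1$. Restricting the tilted matrix to $B$ gives $I\le-\log(1-\tau^{-1})$, and therefore $1/I\ge\tau-1$.

## 3. Rates of convergence of the averaged algorithm

We weight the iterates by the batch sizes, and set
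$$
\bar\theta_n=\frac1{N_n}\sum_{k=1}^nm_k\theta_k,\qquad \mathcal E_n=\mathbb E[F(\bar\theta_n)]-\min F,\qquad G_n=\sum_{k=1}^n\gamma_kq_k .
$$
Let $K=\nabla^2f(\theta_\star)$, and let $\Sigma$ be the asymptotic covariance of $\phi$ along the chain $P_{\theta_\star}$.

### 3.1 Problems with strict complementarity

**Theorem 2.** *Assume H1–H3, $I>0$ and $\Gamma_n^2=O(N_n)$.*

*(i) We have $N_n\mathcal E_n\le C(1+G_n)$.*

*(ii) Let $(j,\sigma)$ satisfy $I_{j,\sigma}<I_{j,-\sigma}$. There is $m_\star$, depending only on the problem, the sampler and $A$, such that if $\sup_nm_n\ge m_\star$, then*
$$
N_n\mathcal E_n\ge c\sum_{k=1}^n\gamma_k\,q(m_k,I_{j,\sigma})-C .
$$
*If $I_{j,-\sigma}=\infty$, one can take $m_\star=1$.*

*(iii) Suppose that $\sum_n\gamma_nq_n<\infty$ and $\Gamma_n^2=o(N_n)$. Let $\tilde\theta_n$ be the average of $\theta_k$ over $\ell_n<k\le n$, with weights $m_k$, where $\ell_n\to\infty$ and $\ell_n/n\to0$. Then*
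$$
\lim_nN_n\big(\mathbb E[F(\tilde\theta_n)]-\min F\big)=\tfrac12\operatorname{tr}\big(K_{SS}^{-1}\Sigma_{SS}\big).
$$

*Proof.* See Section 5.3. ∎

With exact sampling, $\Sigma=K$ and the limit in (iii) is $|S|/2$, whatever the dimension $d$.

The asymmetry in (ii) prevents false edges of opposite signs from cancelling in the average. We make no claim of sharpness without it. There are two cases in which (i) and (ii) match. The first is when $m_n\to\infty$ and the following holds.

**H4.** *There is $(j,\sigma)$ such that $0<I=I_{j,\sigma}<I_{j,-\sigma}$.*

The second is when $m_n$ is bounded and some coordinate $j\notin S$ is *one-sided*, meaning that $0<I_{j,\sigma}<I_{j,-\sigma}=\infty$ for some $\sigma$.

In both cases, under the assumptions of Theorem 2, $\mathcal E_n=O(1/N_n)$ if and only if $\sum_n\gamma_nq_n<\infty$. When the series diverges, $\mathcal E_n\asymp G_n/N_n$.

**Corollary 3.** *Assume H1, H2 and H4. Let $\gamma_n=\gamma n^{-a}$ and $m_n=\lceil\kappa\log(n+1)\rceil$, with $0<\gamma\le1/L$, $1/2\le a<1$ and $\kappa>0$.*

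*(i) If $\kappa I<1-a$, then $\mathcal E_n\asymp n^{-a-\kappa I}(\log n)^{-3/2}$.*

*(ii) $\mathcal E_n=O(1/N_n)$ if and only if $\kappa I>1-a$.*

*(iii) The support of $\theta_n$ is almost surely equal to $S$ for all large $n$ if and only if $\kappa I>1$.*

*Proof.* Apply Theorems 1 and 2, with $N_n\asymp n\log n$ and $q_n\asymp n^{-\kappa I}(\log n)^{-1/2}$. ∎

For $1-a<\kappa I\le1$, the rate is $O(1/N_n)$ although false edges recur forever.

### 3.2 Degenerate problems

**Theorem 4.** *Assume H1–H3 and $I=0$. For all large $n$,*
$$
c\,\gamma_n/m_n\le\mathcal E_n\le C\,\Gamma_n/N_n .
$$
*In particular, $N_n\mathcal E_n\to\infty$.*

*Proof.* See Section 5.4. ∎

When $\gamma_n=\gamma n^{-a}$ with $0\le a<1$, the two bounds have the same order. Since $q_n=1$ here, we again find $\mathcal E_n\asymp G_n/N_n$.

### 3.3 Fixed batch size with other steps and weights

The bound of Atchadé et al. (2017, Theorem 4) for weights $a_k$ contains the term $\sum_ka_k\gamma_k$. A single one-sided coordinate makes this term unavoidable.

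**Proposition 5.** *Assume H1, H2 and $m_n=m$. Suppose that a one-sided coordinate $j$ has $\theta_{0,j}=0$. There is $c>0$ such that, for all deterministic steps in $(0,1/L]$, all $n$, and all deterministic weights $a_k\ge0$ with $\sum_{k=1}^na_k=1$,*
$$
\mathbb E\Big[F\Big(\sum_{k=1}^na_k\theta_k\Big)\Big]-\min F\ge c\sum_{k=1}^na_k\gamma_k .
$$

*Proof.* See Section 5.5. ∎

This leaves room for the rate $1/N_n$ with steps of order $1/n$, which H3 excludes. The next example shows that even those steps cannot recover the dimension-free constant of Theorem 2(iii).

Take $\mathsf X=\{0,1\}^d$, $\phi(x)=x$ and $\nu=\mathrm{Ber}(1/4)^{\otimes d}$, with
$$
\lambda=\tfrac14,\qquad R=2,\qquad s=\big(\tfrac34,\tfrac14,\dots,\tfrac14\big),\qquad P_\theta(x,\cdot)=\pi_\theta,\qquad\theta_0=0 .
$$
Then $L=1/4$ is admissible, $\theta_\star=(\log3,0,\dots,0)$ and $I=\frac12\log\frac43$.

**Theorem 6.** *In this example, let $d\ge2$ and $m_n=m$. Let $\gamma_n\in(0,4]$ be any deterministic nonincreasing sequence. For each $n$, let $\hat\theta_n$ be any convex combination of $\theta_1,\dots,\theta_n$ with deterministic coefficients. Then*
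$$
\limsup_nN_n\big(\mathbb E[F(\hat\theta_n)]-\min F\big)\ge\frac{m\,(d-1)}{8\cdot24^m}.
$$

*Proof.* See Section 5.5. ∎

On the same example, the schedule of Corollary 3 with $\kappa I>1-a$ gives the limit $1/2$ for $\tilde\theta_n$, for every $d$.

## 4. Application to network structure estimation

The Potts model without external field has $\mathsf X=\{1,\dots,M\}^p$, $\nu\equiv1$, and $\phi_e(x)=\mathbf 1\{x_i=x_k\}$ for each pair $e=\{i,k\}$. The number $s_e$ is the frequency with which the two nodes agree in the data. As in Atchadé et al. (2017, Section 4), take $R=(p/\lambda)\log M$.

The functions $\phi_e$ are nonconstant and pairwise independent under the uniform law. Also $f>0$, so $\lambda\|\theta_\star\|_1<F(0)=p\log M$. Hence H1 holds. A full Gibbs sweep satisfies H2, and so does exact sampling. In the latter case,
$$
I_{e,\sigma}=\mathrm{kl}\big(s_e-\sigma\lambda,\ \pi_{\theta_\star}(\phi_e)\big)\quad\text{if }0<s_e-\sigma\lambda<1,
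$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Otherwise $I_{e,\sigma}=\infty$.

If $I>0$, an absent edge $e$ is one-sided for any sampler satisfying H2 as soon as
$$
s_e\le\lambda<1-s_e. \tag{1}
$$
This is a mild condition. In the experiment of Atchadé et al., $\lambda$ is about $1/3$ and two independent nodes agree with probability $1/20$.

The table summarizes our results for the two strategies, with $0<\gamma\le1/L$, nondecreasing $m_n$, and $N=N_n$.

| Schedule | $I>0$, and (1) holds for some $e\notin S$ | $I=0$ |
|---|---|---|
| $m_n=m$, $\gamma_n=\gamma n^{-a}$, $\frac12\le a<1$ | wrong support at a positive fraction of iterations; $\mathcal E_n\asymp N^{-a}$ | wrong support infinitely often; $\mathcal E_n\asymp N^{-a}$ |
| $m_n\asymp n^b$, $\gamma_n=\gamma$, $b\ge1$ | support eventually exact; $\mathcal E_n=O(1/N)$ | wrong support infinitely often; $\mathcal E_n\asymp N^{-b/(b+1)}$ |

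Both columns occur. If the pairs with $|s_e-1/M|>\lambda$ form a matching, the optimality conditions show that $S$ is this matching, and that $\pi_{\theta_\star}(\phi_e)=1/M$ for $e\notin S$. Then $I=0$ exactly when some pair satisfies $|s_e-1/M|=\lambda$.

The two schedules with the common bound $O(N^{-1/2})$ are $a=1/2$ and $b=1$. In the first column, this bound is exact for the former and improves to $O(1/N)$ for the latter. In the second column, it is exact for both.

The two solvers in the experiment of Atchadé et al. use the exponents $a=0.7$ and $b=1.2$. These give $N^{-0.7}$ against $O(N^{-1})$ in the first column, and $N^{-0.7}$ against $N^{-6/11}$ in the second. The ranking therefore reverses at degenerate values of $\lambda$. These statements are asymptotic, and they do not predict which solver is ahead after a given number of iterations.

## 5. Proofs

We use the Poisson equation as in Benveniste et al. (1990) and Atchadé et al. (2017). Lemma 8 follows the tilting argument of Bahadur and Ranga Rao (1960); see Kontoyiannis and Meyn (2003) for exact expansions for a fixed Markov chain. Lemma 9 treats a false edge as a queue in the sense of Lindley (1952). The averaging step on $S$ follows Polyak and Juditsky (1992).

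### 5.1 Preliminary lemmas

Let $\mathcal F_k$ be generated by the first $k$ batches, and set
$$
\Delta_k=\theta_k-\theta_\star,\qquad\varepsilon_k=\gamma_k/m_k,\qquad\eta_k=H_k-\nabla f(\theta_{k-1}).
$$
When a pair $(j,\sigma)$ is fixed, we write $h,\delta,J$ for $h_{j,\sigma},\delta_{j,\sigma},I_{j,\sigma}$, and
$$
T_k=\sum_{t=1}^{m_k}h(X_k^{(t)}),\qquad W_k=(\sigma\theta_{k,j})_+,\qquad W_k'=(-\sigma\theta_{k,j})_+ .
$$
The form of the proximal map gives
$$
\|\theta_k-\theta_{k-1}\|\le C\gamma_k,\qquad W_k=\min\big\{R,\ (\sigma\theta_{k-1,j}+\varepsilon_kT_k)_+\big\}. \tag{2}
$$

Let $\hat\phi_\theta=(\mathrm{Id}-P_\theta+\mathbf 1\pi_\theta)^{-1}(\phi-\pi_\theta(\phi))$ and $u_\theta=P_\theta\hat\phi_\theta$. By H2 and compactness, these functions are bounded and Lipschitz in $\theta$. They satisfy $\phi-\pi_\theta(\phi)=\hat\phi_\theta-u_\theta$. With $X_k^{(0)}=X_{k-1}$, put
$$
\xi_k=\sum_{t=1}^{m_k}\big\{\hat\phi_{\theta_{k-1}}(X_k^{(t)})-u_{\theta_{k-1}}(X_k^{(t-1)})\big\},\qquad U_k=u_{\theta_k}(X_k).
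$$
Telescoping and using (2), we get
$$
m_k\eta_k=\xi_k+U_{k-1}-U_k+O(\gamma_k). \tag{3}
$$
The summands of $\xi_k$ are bounded martingale increments. Hence $\|\xi_k\|_{L^r}\le C_rm_k^{1/2}$ and $\|\eta_k\|_{L^r}\le C_rm_k^{-1/2}$ for every $r$. Each coordinate of each summand has conditional variance at least $c$. This follows by compactness, because $P_\theta$ is positive and no coordinate of $\hat\phi_\theta$ is constant.

We also have $\varepsilon_kT_k=-\gamma_k\delta-\sigma\gamma_k\eta_{k,j}+O(\gamma_k\|\Delta_{k-1}\|)$. Under H3 the sequence $\varepsilon_k$ is nonincreasing. Summation by parts in (3) then gives, for $1\le l\le n$,
$$
\sum_{k=l+1}^n\varepsilon_kT_k=-\delta(\Gamma_n-\Gamma_l)-\sigma\sum_{k=l+1}^n\varepsilon_k\xi_{k,j}+O\Big(\varepsilon_l+\sum_{k=l+1}^n\gamma_k(\varepsilon_k+\|\Delta_{k-1}\|)\Big). \tag{4}
$$
The constants in (2)–(4) depend only on the problem and the sampler.

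A deterministic sequence is *negligible* if it is $O(n^{-r})$ for every $r$. We write $\zeta_n$ for nonnegative negligible sequences, which may change from line to line. Under H3, $m_n$ and $1/\varepsilon_n$ grow at most polynomially, so multiplication by them preserves negligibility.

**Lemma 7.** *Assume H1–H3. For every $r\ge2$, $\|\Delta_n\|_{L^{2r}}\le C_r\varepsilon_n^{1/2}$. In particular, with $\rho_n=n^{-\alpha/4}$, the sequence $\mathbb P(\|\Delta_n\|>\rho_n)$ is negligible.*

*Proof.* The proximal map is nonexpansive, and $\theta_\star=\operatorname{Prox}_\gamma(\theta_\star-\gamma\nabla f(\theta_\star))$. Therefore
$$
\|\Delta_k\|\le\|(\mathrm{Id}-\gamma_kK_k)\Delta_{k-1}-\gamma_k\eta_k\|,
$$
where $K_k$ is symmetric with spectrum in $[\mu,L]$. Square this inequality and use
$$
2L\gamma_k^2\|\Delta_{k-1}\|\|\eta_k\|\le\tfrac12\mu\gamma_k\|\Delta_{k-1}\|^2+C\gamma_k^2\|\eta_k\|^2 .
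$$
This yields
$$
\|\Delta_k\|^2\le(1-\mu\gamma_k/2)\|\Delta_{k-1}\|^2-2\gamma_k\langle\Delta_{k-1},\eta_k\rangle+C\gamma_k^2\|\eta_k\|^2 . \tag{5}
$$

Let $n\ge2$, $l=\lfloor n/2\rfloor$ and $w_k=\prod_{i=k+1}^n(1-\mu\gamma_i/2)$. We have $\sum_{k=l+1}^nw_k\gamma_k\le2/\mu$. By H3, $\varepsilon_l\le C\varepsilon_n$ and $w_l\le e^{-\mu n\gamma_n/4}\le C\varepsilon_n$. Iterate (5) from $l$ to $n$. The initial term and the terms in $\|\eta_k\|^2$ contribute $O(\varepsilon_n)$ in $L^r$.

For the cross terms, let $V_k=\langle\Delta_k,U_k\rangle$, which is bounded. By (2) and (3),
$$
\gamma_k\langle\Delta_{k-1},\eta_k\rangle=\varepsilon_k\langle\Delta_{k-1},\xi_k\rangle+\varepsilon_k(V_{k-1}-V_k)+O(\varepsilon_k\gamma_k).
$$
The sequence $w_k\varepsilon_k$ is a product of two monotone sequences. Its supremum and total variation on $[l,n]$ are $O(\varepsilon_n)$. The last two terms thus contribute $O(\varepsilon_n)$.

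Set $B_k=\|\Delta_k\|_{L^{2r}}^2/\varepsilon_k$. The Burkholder and Minkowski inequalities give
$$
\Big\|\sum_{k=l+1}^nw_k\varepsilon_k\langle\Delta_{k-1},\xi_k\rangle\Big\|_{L^r}^2\le C\sum_{k=l+1}^nw_k^2\gamma_k\varepsilon_k\|\Delta_{k-1}\|_{L^{2r}}^2\le C\varepsilon_n^2\max_{1\le k<n}B_k .
$$
Hence $B_n\le C+C\max_{k<n}B_k^{1/2}$, and $B_n$ is bounded by induction. The last claim follows from Markov's inequality and $\varepsilon_n\le n^{-\alpha}$. ∎

**Lemma 8.** *Assume H1 and H2, and fix $(j,\sigma)$ with $J<\infty$. Let $T$ be the sum of $h$ over $m$ steps of $P_\theta$ started at $x$. There are $c,C$, independent of $(\theta,x,m)$, with the following properties.*

*(i) If $J>0$, then*
$$
\mathbb P(T\ge c)\ge ce^{-Cm\|\theta-\theta_\star\|}q(m,J),\qquad \mathbb E\big[(1+T)^3\mathbf 1_{T>0}\big]\le Ce^{Cm\|\theta-\theta_\star\|}q(m,J).
$$

*(ii) If $J=0$, then $\mathbb P(T\ge c\sqrt m)\ge ce^{-Cm\|\theta-\theta_\star\|^2}$.*

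*Proof.* First take $\theta=\theta_\star$. Let $t_\star$ minimize $\Lambda_{j,\sigma}$ on $[0,\infty)$. It is positive in case (i), and we take $t_\star=0$ in case (ii). In both cases $\Lambda_{j,\sigma}'(t_\star)=0$.

Let $\psi>0$ be the right Perron eigenvector at $t_\star$. Then
$$
\tilde P(x,y)=e^{J+t_\star h(y)}P_{\theta_\star}(x,y)\,\psi(y)/\psi(x)
$$
is a positive Markov kernel. The stationary mean of $h$ under $\tilde P$ is $\Lambda_{j,\sigma}'(t_\star)=0$. The asymptotic variance $\tau^2$ is positive, because $\tilde P$ is positive and $h$ is not constant. For any function $g\ge0$,
$$
\mathbb E[g(T)]=e^{-Jm}\,\tilde{\mathbb E}\big[g(T)e^{-t_\star T}\psi(x)/\psi(X^{(m)})\big]. \tag{6}
$$

The Berry–Esseen theorem for irreducible aperiodic finite chains (Bolthausen, 1980) provides $B$ such that
$$
\big|\tilde{\mathbb P}(T\le y)-\Phi\big(y/(\tau\sqrt m)\big)\big|\le B/\sqrt m\qquad\text{for all }x,y,m,
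$$
where $\Phi$ is the standard normal distribution function. Thus $\tilde{\mathbb P}(i<T\le i+1)\le C/\sqrt m$ for every $i$. Summing over $i\ge0$ in (6) proves the upper bound in (i).

For $w>0$ and $m\ge(1+w)^2$, the same theorem gives
$$
\tilde{\mathbb P}(1<T\le1+w)\ge(cw-2B)/\sqrt m,
$$
with $c$ independent of $w$. Fixing $w$ large proves the lower bound in (i) for large $m$. The Berry–Esseen bound also gives (ii) for large $m$. For the finitely many remaining values of $m$, use the event that every draw maximizes $h$.

Now take any $\theta\in\Theta$. By H2, the likelihood ratio $\mathcal L$ of the path under $P_{\theta_\star}$ with respect to $P_\theta$ satisfies $|\log\mathcal L|\le Cm\|\theta-\theta_\star\|$. This proves (i). Moreover,
$$
\sum_y\frac{P_{\theta_\star}(x,y)^2}{P_\theta(x,y)}\le1+C\|\theta-\theta_\star\|^2,\qquad\text{so that}\qquad\mathbb E_\theta[\mathcal L^2]\le e^{Cm\|\theta-\theta_\star\|^2}.
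$$
The Cauchy–Schwarz inequality $\mathbb P_{\theta_\star}(E)^2\le\mathbb P_\theta(E)\,\mathbb E_\theta[\mathcal L^2]$ proves (ii). ∎

Under H3, if $0<J<\infty$, we deduce that on the event $\{\|\Delta_{k-1}\|\le\rho_{k-1}\}$,
$$
\begin{aligned}
\mathbb P(T_k\ge c\mid\mathcal F_{k-1})&\ge c\,q(m_k,J)-\zeta_k,\\
\mathbb E\big[(1+T_k)^3\mathbf 1_{T_k>0}\mid\mathcal F_{k-1}\big]&\le C\,q(m_k,J)+\zeta_k .
\end{aligned}\tag{7}
$$
Here $c$ and $C$ do not depend on the schedule. Indeed, if $m_k\rho_{k-1}\le1$, the exponential factors in Lemma 8(i) are bounded above and below. Otherwise, for large $k$, we have $e^{Cm_k\rho_{k-1}}q(m_k,J)\le e^{-J/(2\rho_{k-1})}$, which is negligible.

**Lemma 9.** *Assume H1–H3, and fix $(j,\sigma)$ with $J\in(0,\infty]$. There is $C_0$, depending only on the problem, the sampler and $A$, such that*
$$
\mathbb P(W_n>0)+\varepsilon_n^{-1}\mathbb E[W_n]\le C_0\,q(m_{\lceil n/2\rceil},J)+\zeta_n .
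$$

*Proof.* In this proof, $c$ and $C$ have the same dependence as $C_0$. It suffices to consider large $n$.

Let $n'=\lceil n/2\rceil$, and let $\Omega_n$ be the event that $\|\Delta_k\|\le\rho_k$ for all $n'\le k\le n$. Since $W_n\le R$, Lemma 7 shows that the complement of $\Omega_n$ contributes negligibly.

For $n'\le l\le n$, set
$$
v_l=N_n-N_l\ge n-l,\qquad Z_l=-\sigma\sum_{k=l+1}^n(\varepsilon_k/\varepsilon_n)\,\xi_{k,j}.
$$
We have $\varepsilon_l\le A^2\varepsilon_n$ and $\Gamma_n-\Gamma_l\ge\varepsilon_nv_l$. Since $\delta>0$, (4) implies that on $\Omega_n$,
$$
\varepsilon_n^{-1}\sum_{k=l+1}^n\varepsilon_kT_k\le C-\delta v_l/2+Z_l . \tag{8}
$$
Given $\mathcal F_l$, the variable $Z_l$ is a sum of $v_l$ martingale increments bounded by $C$. By Azuma's inequality, for $l<n$ and $z\ge0$,
$$
\mathbb P(Z_l\ge z\mid\mathcal F_l)\le e^{-cz^2/v_l}. \tag{9}
$$
Suppose that $\Omega_n$ holds and $W_n>0$. There are two cases.

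*Case 1: $W_k>0$ for all $k\in[n',n]$.* By (2), $0<R+\sum_{k=n'+1}^n\varepsilon_kT_k$. Moreover $\varepsilon_nv_{n'}\ge(n-n')\gamma_n/A\to\infty$. Hence (8) forces $Z_{n'}\ge\delta v_{n'}/4$ for large $n$. By (9), this has negligible probability.

*Case 2: $W_{l-1}=0$ and $W_l,\dots,W_n>0$ for some $l\in(n',n]$.* Then $T_l>0$ and $W_l\le\varepsilon_lT_l$. This is impossible if $J=\infty$. If $J<\infty$, (2) and (8) give
$$
W_n/\varepsilon_n\le Y_l:=(b_l-\delta v_l/2+Z_l)_+,\qquad b_l=C(1+T_l)\ge1 .
$$
We claim that on $\{T_l>0\}$,
$$
\mathbb E\big[(1+Y_l)\mathbf 1_{Y_l>0}\mid\mathcal F_l\big]\le C\,b_l^3\,(1+v_l)^{-2}.
$$
If $v_l\le4b_l/\delta$, the left side is at most $1+b_l+C\sqrt{v_l}\le Cb_l$, and $1+v_l\le Cb_l$. If $v_l>4b_l/\delta$, then $Y_l\le(Z_l-\delta v_l/4)_+$, and (9) bounds the left side by $Ce^{-cv_l}$. This proves the claim.

We integrate the claim over $\{T_l>0,\ \|\Delta_{l-1}\|\le\rho_{l-1}\}$, apply (7), and sum over $l$. The contribution of Case 2 is at most
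$$
C\sum_{l=n'+1}^n\frac{q(m_l,J)+\zeta_l}{(1+n-l)^2}\le C_0\,q(m_{n'},J)+\zeta_n .\qquad∎
$$

**Lemma 10.** *Assume H1. For $\theta\in\Theta$, let $\Delta=\theta-\theta_\star$ and $\Xi=(K\Delta)_S$. Then*
$$
\frac\mu2\|\Delta\|^2\le F(\theta)-\min F-\sum_{j\notin S,\ \sigma}\delta_{j,\sigma}(\sigma\theta_j)_+\le C\|\Delta\|^2, \tag{10}
$$
$$
F(\theta)-\min F=\tfrac12\langle\Xi,K_{SS}^{-1}\Xi\rangle+O\big(\|\Xi\|^3+\|\theta_{S^c}\|_1\big). \tag{11}
$$

*Proof.* Write
$$
F(\theta)-\min F=\big\{f(\theta)-f(\theta_\star)-\langle\nabla f(\theta_\star),\Delta\rangle\big\}+\sum_j\big\{\lambda|\theta_j|-\lambda|\theta_{\star,j}|+\nabla_jf(\theta_\star)\Delta_j\big\}.
$$
The first bracket is at least $\mu\|\Delta\|^2/2$, and it equals $\frac12\langle\Delta,K\Delta\rangle+O(\|\Delta\|^3)$.

For $j\notin S$, the $j$-th summand equals $\sum_\sigma\delta_{j,\sigma}(\sigma\theta_j)_+$. For $j\in S$, it is nonnegative and bounded, and it vanishes when $|\Delta_j|<|\theta_{\star,j}|$. It is therefore $O(\|\Delta\|^3)$. This proves (10).

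Finally, $\Delta_S=K_{SS}^{-1}\Xi+O(\|\theta_{S^c}\|_1)$, and all these quantities are bounded on $\Theta$. This gives (11). ∎

### 5.2 Proof of Theorem 1

*Upper bound.* If $I=0$, then $D_n\le n=Q_n$. Suppose that $I>0$. By Lemma 7, the probability that some coordinate in $S$ vanishes at time $k$ is negligible. Applying Lemma 9 to every pair $(j,\sigma)$ gives
$$
\mathbb P(\operatorname{supp}\theta_k\ne S)\le Cq_{\lceil k/2\rceil}+\zeta_k .
$$
Summing over $k$ yields $\mathbb E[D_n]\le C(1+Q_n)$, and (i) follows.

*Lower bound.* We may assume $I<\infty$. Choose $(j,\sigma)$ with $J=I$. If $T_k>0$, then (2) shows that $\theta_{k-1,j}$ and $\theta_{k,j}$ cannot both vanish. Hence
$$
2D_n\ge\sum_{k=2}^n\mathbf 1_{T_k>0}.
$$
Let $p_k=\mathbb P(T_k>0\mid\mathcal F_{k-1})$. The conditional Borel–Cantelli lemma (Dubins and Freedman, 1965) states that, almost surely on $\{\sum_kp_k=\infty\}$,
$$
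\sum_{k\le n}\mathbf 1_{T_k>0}\sim\sum_{k\le n}p_k .
$$

Suppose that $I>0$. By (7), $p_k\ge cq_k-\zeta_k$ outside an event of negligible probability. Taking expectations gives $\mathbb E[D_n]\ge cQ_n-C$. Almost surely, only finitely many of the exceptional events occur, and (ii) follows.

Suppose that $I=0$. Lemma 8(ii) gives $p_k\ge c\exp(-Cm_k\|\Delta_{k-1}\|^2)$. By Lemma 7 and H3,
$$
\sup_k\mathbb E\big[m_k\|\Delta_{k-1}\|^2\big]<\infty . \tag{12}
$$
Jensen's inequality yields $\mathbb E[p_k]\ge c$, so that $\mathbb E[D_n]\ge cn-C$. By Fatou's lemma, $\liminf_km_k\|\Delta_{k-1}\|^2<\infty$ almost surely. Thus $\sum_kp_k=\infty$ almost surely, which proves (ii). ∎

### 5.3 Proof of Theorem 2

*Coordinates outside $S$.* By Lemma 9, for $0\le\ell<n$,
$$
\sum_{k=\ell+1}^nm_k\,\mathbb E\|\theta_{k,S^c}\|_1\le C\sum_{\ell/2<k\le n}\gamma_kq_k+\frac C{1+\ell}. \tag{13}
$$

*Coordinates in $S$.* Define $z_k$ by
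$$
\Delta_k-\Delta_{k-1}=-\gamma_k\big(\nabla f(\theta_{k-1})+\eta_k+z_k\big).
$$
It is bounded, by (2). When $\|\Delta_k\|$ is below a fixed constant, no clipping occurs and the signs on $S$ are those of $\theta_\star$. In that case $z_{k,S}=-\nabla_Sf(\theta_\star)$. So in all cases $z_{k,S}+\nabla_Sf(\theta_\star)=O(\|\Delta_k\|^2)$.

A Taylor expansion of $\nabla f$, together with (3), now gives
$$
\sum_{k=\ell+1}^nm_k(K\Delta_k)_S=-\sum_{k=\ell+1}^n\xi_{k,S}+\mathcal R, \tag{14}
$$
where
$$
\mathcal R=\Big[\sum_{k=\ell+1}^n(m_kK-\varepsilon_k^{-1}\mathrm{Id})(\Delta_k-\Delta_{k-1})\Big]_S+O\Big(1+\Gamma_n+\sum_{k=1}^nm_k\big(\|\Delta_{k-1}\|^2+\|\Delta_k\|^2\big)\Big).
$$
By Lemma 7, the last term is $O(1+\Gamma_n)$ in $L^4$.

To bound the first term, let $b_k$ be either $m_k$ or $1/\varepsilon_k$. This sequence is nondecreasing, and $\|\Delta_{k-1}\|_{L^4}+\|\Delta_k\|_{L^4}\le Cb_k^{-1/2}$. Summation by parts gives
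$$
\Big\|\sum_{k=\ell+1}^nb_k(\Delta_k-\Delta_{k-1})\Big\|_{L^4}\le C\sqrt{b_n}+C\sum_{k=2}^n\frac{b_k-b_{k-1}}{\sqrt{b_k}}\le C\sqrt{b_n}.
$$
By H3, $N_n\ge cnm_n$, so $b_n\le CN_n/(n\gamma_n)=o(N_n)$. Uniformly in $\ell$, we obtain
$$
\|\mathcal R\|_{L^4}\le o(\sqrt{N_n})+C\Gamma_n,\qquad\Big\|\sum_{k=\ell+1}^n\xi_k\Big\|_{L^4}\le C\sqrt{N_n}. \tag{15}
$$

*Proof of (i).* Take $\ell=0$. By (14) and (15), the vector $\Xi$ associated with $\bar\theta_n$ is $O(N_n^{-1/2})$ in $L^4$. Insert this bound and (13) into (11).

*Proof of (ii).* Write $J'=I_{j,-\sigma}$. By (10),
$$
N_n\mathcal E_n\ge\delta\sum_{k=1}^nm_k\big(\mathbb E[W_k]-\mathbb E[W_k']\big).
$$
Let $C_0$ be the constant of Lemma 9 for the pair $(j,-\sigma)$. Choose $m_\star$ such that $C_0\,q(m_\star,J')\le1/4$. By assumption, $m_k\ge m_\star$ for large $k$. For large $k$, the event
$$
\{W_{k-1}'=0,\ \|\Delta_{k-1}\|\le\rho_{k-1}\}
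$$
then has probability at least $1/2$. On this event, (2) gives $W_k\ge\min\{R,\varepsilon_k(T_k)_+\}$. Hence, by (7),
$$
m_k\mathbb E[W_k]\ge c_1\gamma_k\,q(m_k,J)-\zeta_k,
$$
where $c_1$ does not depend on the schedule.

In the other direction, Lemma 9 yields
$$
\sum_{k=1}^nm_k\mathbb E[W_k']\le2C_0\sum_{k=1}^n\gamma_k\,q(m_k,J')+C .
$$
We have $q(m,J')\le e^{-(J'-J)m}q(m,J)$. The result follows once $m_\star$ also satisfies $2C_0e^{-(J'-J)m_\star}\le c_1/2$. When $J'=\infty$, both requirements hold with $m_\star=1$.

*Proof of (iii).* Take $\ell=\ell_n$. Since $m_k$ is nondecreasing, $N_{\ell_n}/N_n\le\ell_n/n\to0$. The right side of (13) tends to zero, and $\|\mathcal R\|_{L^4}=o(\sqrt{N_n})$. In view of (11), (14) and (15), it remains to prove that
$$
N_n^{-1}\operatorname{Cov}\Big(\sum_{k=\ell_n+1}^n\xi_k\Big)\longrightarrow\Sigma. \tag{16}
$$

Enumerate all the draws in their order of simulation, and let $\varpi_t$ be the law of the $t$-th draw. If this draw belongs to batch $k$, then H2 gives
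$$
\|\varpi_t-\varpi_{t-1}P_{\theta_\star}\|_1\le C\,\mathbb E\|\Delta_{k-1}\|,
$$
and the right side tends to zero. A positive stochastic matrix is a strict $\ell^1$ contraction on probability vectors. Therefore $\varpi_t\to\pi_{\theta_\star}$.

Let $\mathcal V_\theta(x)$ be the covariance of $\hat\phi_\theta$ under $P_\theta(x,\cdot)$. It is Lipschitz in $\theta$, and $\pi_{\theta_\star}(\mathcal V_{\theta_\star})=\Sigma$. The conditional covariance of the $t$-th martingale increment is $\mathcal V_{\theta_{k-1}}$ evaluated at the preceding draw. Its expectation thus tends to $\Sigma$. The increments are orthogonal, and (16) follows. ∎

### 5.4 Proof of Theorem 4

*Upper bound.* In (10), only the pairs with $\delta_{j,\sigma}>0$ contribute to the sum, and Lemma 9 applies to them. Together with Lemma 7, this gives $\mathbb E[F(\theta_k)]-\min F\le C\varepsilon_k$. By convexity, $\mathcal E_n\le C\Gamma_n/N_n$.

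*Lower bound.* Choose $(j,\sigma)$ with $\delta=0$. Then $\delta_{j,-\sigma}=2\lambda>0$, and Lemma 9 gives $\mathbb E[W_k']\le C\varepsilon_k$.

Soft thresholding at level $\gamma_k\lambda$ decreases a number by at most $\gamma_k\lambda$. Hence $\sigma\theta_{k,j}\ge\sigma\theta_{k-1,j}+\varepsilon_kT_k$ unless $\sigma\theta_{k,j}=R$. The latter event has negligible probability, by Lemma 7. It follows that for $n/2\le l<n$,
$$
\mathbb E[W_n]\ge\mathbb E\Big[\Big(\sum_{k=l+1}^n\varepsilon_kT_k\Big)_+\Big]-C\varepsilon_n . \tag{17}
$$
We claim that $\mathbb E[W_n]\ge c\sqrt{\varepsilon_n}$ for large $n$.

Suppose first that $\inf_n\gamma_n>0$, and take $l=n-1$. Lemma 8(ii), (12) and Jensen's inequality give $\mathbb E[(T_n)_+]\ge c\sqrt{m_n}$. Since $\varepsilon_n\sqrt{m_n}=\sqrt{\gamma_n\varepsilon_n}$, the claim follows from (17).

Suppose now that $\gamma_n\to0$, and fix $t_0\in(0,1)$. For large $n$, we can choose $l\in[n/2,n)$ with $t_0\le\Gamma_n-\Gamma_l\le2t_0$. The centered variable $Z=-\sigma\sum_{k=l+1}^n\varepsilon_k\xi_{k,j}$ satisfies
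$$
\mathbb E[Z^2]\ge c\,t_0\varepsilon_n,\qquad\mathbb E[Z^4]\le C(t_0\varepsilon_n)^2 .
$$
By Hölder's inequality, $\mathbb E[Z_+]=\frac12\mathbb E|Z|\ge c\sqrt{t_0\varepsilon_n}$. Now (4), (17) and Lemma 7 give
$$
\mathbb E[W_n]\ge(c\sqrt{t_0}-Ct_0)\sqrt{\varepsilon_n}-C\varepsilon_n,
$$
with $c$ and $C$ independent of $t_0$. Choosing $t_0$ small proves the claim.

Consequently $\mathbb E[\sigma\theta_{k,j}]\ge c\sqrt{\varepsilon_k}$ for large $k$. Since $\varepsilon_k$ is nonincreasing,
$$
\mathbb E[\sigma\bar\theta_{n,j}]\ge c\sqrt{\varepsilon_n}-C/N_n .
$$
We have $N_n\varepsilon_n\ge cn\gamma_n\to\infty$, so the first term dominates. By (10) and Jensen's inequality, $\mathcal E_n\ge\frac\mu2(\mathbb E[\bar\theta_{n,j}])^2\ge c\varepsilon_n$. ∎

### 5.5 Proofs for Section 3.3

*Proof of Proposition 5.* Since $h_{j,-\sigma}\le0$ and $\theta_{0,j}=0$, (2) shows that $W_k'=0$ for every $k$. Thus $\sigma\theta_{k,j}=W_k$.

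Given the past, all draws of batch $k$ maximize $h$ with probability at least $(\min_{\theta,x,y}P_\theta(x,y))^m>0$. On that event,
$$
W_k\ge\min\{R,\gamma_k\max h\}\ge\gamma_k\min\{RL,\max h\}.
$$
Hence $\mathbb E[W_k]\ge c\gamma_k$. Since $\delta>0$, the result follows from (10). ∎

*Proof of Theorem 6.* We distinguish two cases.

*Case 1: $\gamma_n>1/n$ for infinitely many $n$.* Each coordinate $j\ge2$ is one-sided, with $\sigma=-1$, $\delta=1/4$ and $\max h=1/2$. For every $\theta\in\Theta$,
$$
\pi_\theta(x_j=1)\ge(1+3e^2)^{-1}\ge1/24 .
$$
The preceding argument gives $\theta_{k,j}\le0$ and $\mathbb E|\theta_{k,j}|\ge24^{-m}\gamma_k/2$. By (10) and the monotonicity of the steps,
$$
\mathbb E[F(\hat\theta_n)]-\min F\ge(d-1)\,24^{-m}\gamma_n/8 .
$$
Multiplying by $N_n=mn$ proves the bound.

*Case 2: $\gamma_n\le1/n$ for all $n>n_1$.* We may assume $n_1\ge16$. Let $\bar x_k$ be the mean of the first coordinate over batch $k$. Since $\bar x_k-s_1\le\lambda$, the first coordinate of the iterates stays nonnegative, and
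$$
\theta_{k,1}=\min\big\{2,\ \big(\theta_{k-1,1}-\gamma_k(\bar x_k-\tfrac12)\big)_+\big\}.
$$
Set $y_k=\log3-\theta_{k,1}$. The map $\theta_1\mapsto\pi_\theta(x_1=1)$ is $\frac14$-Lipschitz and equals $\frac12$ at $\log3$. So, whenever $y_{k-1}\ge0$,
$$
y_k\ge\min\big\{\log3,\ (1-\gamma_k/4)\,y_{k-1}+\gamma_k\eta_{k,1}\big\}. \tag{18}
$$
With positive probability, $\bar x_1=\dots=\bar x_{n_1}=1$, and then $y_k=\log3$ for all $k\le n_1$. We condition on this event.

For $k\ge n_1$, define
$$
\Pi_k=\prod_{i=n_1+1}^k(1-\gamma_i/4),\qquad Z_k=\sum_{i=n_1+1}^k\gamma_i\eta_{i,1}/\Pi_i .
$$
Since $1-1/(4i)\ge(1-1/i)^{1/4}$, we have $\Pi_k\ge(n_1/k)^{1/4}$. The sampling is exact, so $Z_k$ is a martingale. Its variance is at most
$$
\frac14\sum_{i>n_1}i^{-2}(i/n_1)^{1/2}\le\frac1{2n_1}.
$$
By Doob's inequality, $\sup_k|Z_k|\le1/4$ with conditional probability at least $1/2$. On that event, (18) and induction give
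$$
y_k/\Pi_k\ge\log3+Z_k-\max_{n_1\le i\le k}Z_i\ge\tfrac12 .
$$

Therefore, with positive probability, $y_k\ge k^{-1/4}/2$ for all $k\ge1$. On this event, every convex combination satisfies $\log3-\hat\theta_{n,1}\ge n^{-1/4}/2$. By (10), $\mathbb E[F(\hat\theta_n)]-\min F\ge cn^{-1/2}$, and the limit superior in the statement is infinite. ∎
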